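# FROM ACTION COVERAGE TO STATE RECOVERY: SHARP PROBE THRESHOLDS FOR GAUSSIAN WORLD MODELS WITH AFFINE PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifiability theory for Gaussian world models attributes state recovery to spectral separation and action-effect recovery to action coverage. We show that when the predictor is affine, coverage can also decide which state is learned. We study the population prediction loss of a whitened encoder in a linear Gaussian latent system. An action direction driven only by feedback reports a state coordinate exactly. The predictor can subtract this report from the representation and read a nonlinear feature hidden there. With at least two such masked directions, we compute the recovery margin exactly. Independent probes corrupt the report and can make spectral separation unnecessary. To find their cost, we take a stable closed loop that is controllable from its excited actions, scale its process noise covariance by $\tau\to0$, and define an integer delay $m$ of the plant. If $m\ge1$, more than $m$ directions are masked, and one tie is excluded, the least Gaussian probe energy per transition that yields state recovery has order $\tau^{1+1/m}$. Every $m\geq 1$ occurs. Below a constant multiple of this energy, even under full coverage, near-optimal encoders remain nonlinear and their fitted action effects diverge at least as fast as $\tau^{-1/(2m)}$.

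## 1 INTRODUCTION

A world model trained on a controller's records must learn both a state and the effect of actions on that state. For linear Gaussian latent dynamics, Zhang et al. (2026) give one condition for each task. Anonymous (2026) extends this account to partial coverage. That paper recovers the state under spectral separation, whatever the rank of the action noise. It then describes the action effects left undetermined and designs probes to estimate them. Its Theorem 28 and Corollary 29 allow the encoder to be retrained on probed data, provided that separation still holds.

Separation is restrictive. In whitened coordinates it requires all process noise variances to lie within a factor of two of each other. It also compares features by their best nonlinear predictions, although the dynamics being identified are affine. We ask how far the recovery theorem can be improved when the predictor is affine as well.

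The answer depends on coverage. Suppose that feedback moves an action coordinate that has no independent noise, so that this action equals a linear function of the state. The encoder can add a faint nonlinear feature to the same function. The predictor recovers the feature by subtracting the action and amplifying the difference. The amplifier is one of the action effects that the data leave undetermined, so joint training can use those free parameters to support a wrong representation. Probes help because the amplifier also magnifies them.

We prove three results about the population objective with affine predictors.

1. **The exact margin under missing coverage.** If feedback masks at least two unexcited directions, the recovery margin equals an explicit variant of the separation margin (Theorem 2).
2. **Recovery without separation.** For any system in the model, we give a sufficient condition that involves the size of the noise, the mixing of the closed loop, and the uncertainty about the state given the action. It does not restrict the shape of the noise (Theorem 3).
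3. **The probe energy needed for state recovery.** For stable plants controllable from their excited actions, at low noise and outside one tie, the threshold has order $\tau^{1+1/m}$ when the number of masked directions exceeds the delay $m\ge1$. Below it, the objective prefers diverging action effects to the true ones (Theorem 4 and Corollary 5).

## 2 Related Work and Motivation

### 2.1 Related Work

**Spectral conditions for state recovery.** Competition between linear features and their harmonics appears in slow feature analysis (Sprekeler et al., 2014). Klindt et al. (2026) use Hermite expansions to prove recovery of Gaussian latents, and Zhang et al. (2026) add actions. Our closest source is Anonymous (2026), from which we take the model, the whitening constraint and the notion of feedback masking. We use the Hermite expansion as these papers do. The recovery theorems of the last two assume separation, so they are consistent with our counterexamples and silent on both sides of our threshold.

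**Linear dynamics in learned coordinates.** Affine predictors on nonlinear features are standard in Koopman methods (Korda & Mezić, 2018). Frandsen & Ge (2020) and Mhammedi et al. (2020) recover latent linear systems by predicting actions under controllability assumptions. Das et al. (2026) train an encoder with affine dynamics and bound its distance from the spectral embedding defined by an auxiliary loss. We study the forward prediction loss alone, on closed-loop data whose excitation may vanish.

**Shortcuts in joint training.** Levy et al. (2026) describe how side information, including actions, changes the features that predictive training selects. Chu et al. (2017) found that jointly trained networks communicate through signals of low amplitude. Our construction uses this idea, with the recorded action as the reference that makes the signal linearly readable.

### 2.2 From Ambiguous Effects to a Wrong State

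For a correct encoder, Zhang et al. (2026) and Anonymous (2026) show that poor coverage *permits* large errors in action effects at little or no extra loss. When the encoder is free, such errors can *lower* the loss. An exploration budget must then do more than make a regression well posed. It must also make the true state optimal, and more data from the same distribution cannot substitute for that.

## 3 Setting and Recovery Target

Let $Z\sim\mathcal N(0,I_d)$, $E\sim\mathcal N(0,\Sigma)$ and $\Xi\sim\mathcal N(0,Q)$ be independent. The action $U\in\mathbb R^p$ and next state $Y$ are

$$U=KZ+E,\qquad Y=AZ+BU+\Xi,\qquad Y\sim\mathcal N(0,I_d).\tag{1}$$

Put $M=A+BK$ and $R=I-Q=MM^\top+B\Sigma B^\top$. The separation margin of the earlier work is $\gamma_{\rm rep}=\lambda_{\min}(R)-\lambda_{\max}(R)^2$. We write $\|\cdot\|$ for Euclidean and operator norms, and $P_S$ for the orthogonal projector onto a subspace $S$.

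The learner encodes an observation $g(Z)$, where $g$ has a measurable left inverse. We may therefore identify an encoder with a measurable map $\phi:\mathbb R^d\to\mathbb R^d$ of the latent state. It must satisfy $\mathbb E\phi(Z)=0$ and $\operatorname{Cov}\phi(Z)=I$. A *model* is a triple $(\phi,A',B')$, with loss

$$\mathcal L=\mathbb E\|\phi(Y)-A'\phi(Z)-B'U\|^2.\tag{2}$$

An intercept would only increase the loss. The true model and its rotations have loss $\mathcal L_{\rm true}=\operatorname{tr}Q$.

Write $\phi(z)=Wz+\psi(z)$ with $W=\mathbb E[\phi(Z)Z^\top]$. The *nonlinear variance* is $\delta=\mathbb E\|\psi(Z)\|^2=d-\|W\|_F^2$. Define

$$\gamma_{\rm aff}=\inf_{\text{models with }\delta>0}\frac{\mathcal L-\mathcal L_{\rm true}}{\delta}.\tag{3}$$

Models with $\delta=0$ have loss at least $\mathcal L_{\rm true}$. The singular values $s_j(W)$ lie in $[0,1]$, so

$$\delta\le\min_{O^\top O=I}\mathbb E\|\phi(Z)-OZ\|^2=2\sum_j(1-s_j(W))\le2\delta.$$

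We say that the objective *recovers the state* if $\gamma_{\rm aff}>0$. Every model within $\varepsilon$ of the optimum then has squared encoder error at most $2\varepsilon/\gamma_{\rm aff}$, up to rotation. If $\gamma_{\rm aff}<0$, no linear encoder is optimal.

Coverage enters through $\Lambda=\operatorname{Cov}(Z\mid U)$, with eigenvalues $\mu_1\le\dots\le\mu_d$. Gaussian regression gives

$$v^\top\Lambda v=\min_{x\in\mathbb R^p}\{\|v-K^\top x\|^2+x^\top\Sigma x\}.\tag{4}$$

Hence $\ker\Lambda=K^\top\ker\Sigma$. With $S=\operatorname{range}\Sigma$, its dimension is $\ell=\operatorname{rank}(P_{S^\perp}K)$. We call $\ell$ the number of *masked directions*. These are directions in which the action varies only through feedback.

## 4 State Recovery under Missing Coverage

An action can change the learned state even if it has no physical effect.

**Example 1** (A disconnected actuator). Let $d=p=3$, $0<\tau<1/4$ and $Q=\operatorname{diag}(\tau,\tau,4\tau)$. Set

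$$Y_1=\sqrt{1-\tau}\,Z_2+\Xi_1,\qquad Y_2=U_1+\Xi_2,\qquad Y_3=U_2+\Xi_3.$$

The actions $U_1,U_2$ are independent noise with variances $1-\tau$ and $1-4\tau$. The third action is $U_3=Z_1+E_3$, where the independent probe $E_3$ has variance $\lambda$. The true loss is $6\tau$.

With $f(x)=(x^2-1)/\sqrt2$, the encoder

$$\phi(z)=\Big(\frac{z_1+\sqrt\tau f(z_2)}{\sqrt{1+\tau}},\ z_2,\ f(z_1)\Big)$$

is whitened and discards $z_3$. Predict its first two coordinates by $\sqrt{(1-\tau)/(1+\tau)}\,\phi_2$ and $U_1$, with losses at most $2\tau$ and $\tau$. Since $\mathbb E[f(Y_1)\mid Z]=(1-\tau)f(Z_2)$, predict the third by

$$(1-\tau)\frac{\sqrt{1+\tau}\,\phi_1-U_3}{\sqrt\tau}=(1-\tau)\Big(f(Z_2)-\frac{E_3}{\sqrt\tau}\Big).$$

Its loss is at most $2\tau+\lambda/\tau$. This model beats the truth whenever $\lambda<\tau^2$, and it assigns the disconnected actuator an effect of $-(1-\tau)/\sqrt\tau$.

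A second masked direction lets the predictor undo the interference that a nonlinear feature causes in other coordinates. The construction then applies to every plant and determines the margin.

**Theorem 2** (Exact margin). *Every system (1) satisfies*

$$\gamma_{\rm aff}\ge\lambda_{\min}(R)-\|M\|^4\ge\gamma_{\rm rep}.$$

*If $\ell\ge2$, then*

$$\boxed{\gamma_{\rm aff}=\lambda_{\min}(R)-\|M\|^4.}\tag{5}$$

*If $\ell\ge2$ and this number is negative, every minimizing sequence has $\liminf\delta\ge1$.*

With two masked directions, the separation condition can thus be improved only by replacing $\lambda_{\max}(R)$ with $\|M\|^2$. When the resulting margin is negative, at least one coordinate's worth of variance goes to nonlinear features.

## 5 State Recovery without Spectral Separation

Much more is possible when the action leaves some uncertainty about the state. Below, $1/0=\infty$ and an empty product equals one.

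**Theorem 3** (Recovery from coverage and mixing). *Consider (1) with $\tau=\|Q\|>0$. There is a constant $C$, depending only on $d$ and an upper bound for $\|A\|$, with the following property. If for some $0\le k\le d$*

$$C\tau\prod_{j=1}^k\Big(1+\frac{\tau}{\mu_j}\Big)\le1-\|M^{k+1}\|^4,\tag{6}$$

*then $\gamma_{\rm aff}\ge\tau$.*

A model that competes with the truth must predict its nonlinear features accurately for one step. Mixing prevents it from predicting them for $k+1$ steps. The two facts are compatible only if the product of the leading singular values of $A'$ is large, and coverage bounds these singular values.

In Example 1, $M^2=0$ and $\mu_1=\lambda/(1+\lambda)$. For small $\tau$, Theorem 3 with $k=1$ gives recovery once $\lambda\ge C'\tau^2$, for an absolute constant $C'$. The threshold in that example therefore has order $\tau^2$, although the state process and $\gamma_{\rm rep}<0$ do not depend on $\lambda$. Deleting $U_3$ from the records also restores recovery at small $\tau$.

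In that example the loss depends on the probe only through its variance. Pooling probed transitions with passive ones dilutes $\lambda$, so adding passive data can move the objective from recovery to failure.

## 6 The Probe Energy Needed for State Recovery

Fix a plant and controller $(A,B,K)$, a passive action covariance $\Sigma_0$ and a noise shape $Q_0\succ0$. Assume that $M$ is Schur stable and that $(M,B\Sigma_0^{1/2})$ is controllable. We can then choose coordinates in which

$$MM^\top+B\Sigma_0B^\top=I.$$

In this section $S=\operatorname{range}\Sigma_0$ and $\ell=\operatorname{rank}(P_{S^\perp}K)$ refer to the passive controller.

Run the plant with process noise covariance $\tau Q_0$ and independent Gaussian probes of covariance $\Omega\succeq0$, so that $\Sigma=\Sigma_0+\Omega$. Whitening the stationary state gives a system of the form (1). The quantities $\mathcal L_{\rm true}$, $\gamma_{\rm aff}$ and $\mu_j$ refer to this system. This is the retraining protocol of Anonymous (2026, Theorem 28), with an arbitrary probe covariance.

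The state coordinates that passive action noise does not reach within $k$ steps form the subspace

$$\mathcal N_k=\{y:\ \Sigma_0B^\top(M^\top)^jy=0\text{ for }0\le j<k\}.$$

Let $a_k$ be the minimum of $y^\top Q_0y$ over unit vectors in $\mathcal N_k$, with $a_k=\infty$ if there are none. The sequence is nondecreasing and $a_d=\infty$. Let $b_1\ge\dots\ge b_d$ be the eigenvalues of $Q_0$. The *delay* is

$$m=\#\{k\ge1:\ 2a_k<b_1\}.\tag{7}$$

It is the longest time for which some coordinate with less than half the largest noise variance escapes the passive excitation. We exclude the tie $2a_{m+1}=b_1$.

**Theorem 4** (Coverage threshold). *Under these assumptions, there are $c,C>0$, depending only on $(A,B,K,\Sigma_0,Q_0)$, such that the following hold for $0<\tau\le c$ and $\|\Omega\|\le c$.*

*(i) Recovery. If*

$$\prod_{j=1}^m\min(\mu_j,\tau)\ge C\tau^{m+1},\tag{8}$$

*then $\gamma_{\rm aff}\ge c\tau$.*

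*(ii) Failure. Let $1\le k\le\min(m,\ell-1)$ and $\|\Omega\|\le c\tau$. Suppose that*

$$\mu_2\cdots\mu_{k+1}\le c\tau^{k+1},\qquad\text{or that}\qquad b_{k+1}>2a_k\ \text{ and }\ \mu_1\cdots\mu_k\le c\tau^{k+1}.\tag{9}$$

*Then a model whose encoder is quadratic in the state has $\mathcal L\le\mathcal L_{\rm true}-c\tau$.*

*(iii) Spurious effects. If $m\ge1$, every model with $\mathcal L<\mathcal L_{\rm true}+c\tau\delta$ satisfies*

$$\|B'P_{S^\perp}\|\ge c\,\tau^{-1/(2m)}.$$

Suppose that $\ell>m\ge1$, $b_{m+1}>2a_m$ and $\|\Omega\|\le c\tau$. Parts (i) and (ii) then match up to constants for probes of every shape, and recovery is decided by comparing $\mu_1\cdots\mu_m$ with $\tau^{m+1}$. The optimal energy does not need the condition on $b_{m+1}$.

**Corollary 5** (Minimum energy and number of directions). *Assume also that $m\ge1$ and $\ell\ge2$. Let $\mathcal E_\star(\tau)=\inf\{\operatorname{tr}\Omega:\gamma_{\rm aff}>0\}$. For small $\tau$, with constants depending on the plant,*

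$$c\,\tau^{1+1/\min(m,\ell-1)}\le\mathcal E_\star(\tau)\le C\,\tau^{1+1/\min(m,\ell)}.$$

*In particular,*

$$\boxed{\mathcal E_\star(\tau)\asymp\tau^{1+1/m}\quad\text{if }\ell>m.}$$

*Isotropic probes on the $\ell$-dimensional space $\operatorname{range}(P_{S^\perp}K)$ attain the upper bound. Among probes with $\|\Omega\|\le c\tau$, recovery requires $\operatorname{rank}\Omega\ge\ell-1$. If $b_2>2a_1$, it requires $\operatorname{rank}\Omega\ge\ell$.*

The threshold is $o(\tau)$, so the probes are far weaker than the process noise. On both sides of it, $\gamma_{\rm rep}/\tau$ tends to the same negative number $2b_d-b_1$.

The failure region includes positive definite $\Omega$, for which the transition is point identified in the true coordinates. In that region every model within $c\tau/2$ of the infimum has $\delta\ge c/(2b_1)$, by (10) below. Part (iii) then makes its action effects diverge, while the true effects remain bounded.

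Part (iii) also gives a second remedy. Restricting $\|B'P_{S^\perp}\|$ by a fixed bound that admits the true model restores recovery at low noise, without probes. On passive data one may even impose $B'P_{S^\perp}=0$. This costs the true encoder nothing, because $P_{S^\perp}U$ is a linear function of the state.

Positive delay needs no special dynamics. If $r=\operatorname{rank}\Sigma_0$ and $kr<d$, then $\dim\mathcal N_k\ge d-kr$ and hence $a_k\le b_{d-kr}$. Thus $m\ge k$ whenever $2b_{d-kr}<b_1$.

**Example 6** (Every delay occurs). Given $m\ge1$, take $d=m+2$ and let $M$ be the shift $Mz=(z_2,\dots,z_d,0)$. One action is standard Gaussian noise entering the last coordinate. Another $d$ actions equal $Z$ and have an arbitrary effect matrix $T$, with $A=M-T$. Take $Q_0=\operatorname{diag}(3,1,3,\dots,3)$. Then $\mathcal N_k=\operatorname{span}(e_1,\dots,e_{d-k})$, so $a_m=1$ and $a_{m+1}=3$. The delay is $m$, there is no tie, $\ell=d>m$, and $b_{m+1}=3>2a_m$.

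## 7 Conclusion

With an affine predictor, the action effects that feedback leaves undetermined can support a wrong state representation. We computed the recovery margin when at least two directions are masked. For the low-noise plants of Section 6 with $\ell>m\ge1$, we found the order of the probe energy that restores recovery.

The results concern population optima and say nothing about training dynamics. The constants can grow exponentially with dimension, and the two energy exponents differ when $\ell\le m$. The recovery guarantees also cover encoders constrained to have Gaussian outputs, whereas the counterexamples use only whitening.

## A Lower Bounds on the Loss

Throughout, $s_1\ge s_2\ge\cdots$ denote singular values.

### A.1 Linear and nonlinear errors

For a model, put $H=A'W-WA$, $D=B'-WB$ and

$$L_{\rm lin}=\mathbb E\|HZ+DU\|^2,\qquad L_{\rm non}=\mathbb E\|\psi(Y)-A'\psi(Z)\|^2.$$

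**Lemma 7** (Loss decomposition). *Every model satisfies*

$$\mathcal L-\mathcal L_{\rm true}\ge L_{\rm lin}+L_{\rm non}-\|Q\|\delta.\tag{10}$$

*If $L_{\rm lin}+L_{\rm non}\le t\delta$ with $0<t\le1$, then*

$$\|A'-HW^\top\|\le\|A\|+2\sqrt d,\qquad s_j(A')\le\|A\|+2\sqrt d+\sqrt{dt/\mu_j}.\tag{11}$$

*Proof.* The residual in (2) is

$$W\Xi-(HZ+DU)+\{\psi(Y)-A'\psi(Z)\}.$$

Conditioning a linear function of $(Z,E,\Xi)$ on $Y$ gives a linear function of $Y$, and likewise for $Z$. The last term is therefore orthogonal to the first two, which are independent. Thus $\mathcal L=\operatorname{tr}(WQW^\top)+L_{\rm lin}+L_{\rm non}$. The matrix $I-W^\top W$ is positive semidefinite with trace $\delta$, which gives (10).

Let $G=\operatorname{Cov}\psi(Z)=I-WW^\top$. Then $A'=WAW^\top+HW^\top+A'G$, and

$$\|A'G\|\le\|A'G^{1/2}\|_F=\|A'\psi(Z)\|_{L^2}\le\sqrt\delta+\sqrt{L_{\rm non}}\le2\sqrt d.$$

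This proves the first bound in (11). Conditioning on $U$ gives $\|H\Lambda^{1/2}\|_F^2\le L_{\rm lin}\le dt$. The eigenvectors for $\mu_j,\dots,\mu_d$ span a space of codimension $j-1$ on which $H$ has norm at most $\sqrt{dt/\mu_j}$. Hence $s_j(H)\le\sqrt{dt/\mu_j}$, and the second bound follows. □

### A.2 Predictability of nonlinear features

Let $(Z_n)_{n\ge0}$ be the stationary Markov chain defined by (1), and put

$$\mathcal D_k=\mathbb E\|\psi(Z_k)-\mathbb E[\psi(Z_k)\mid Z_0]\|^2,\qquad N_k=M^k(M^k)^\top.$$

**Lemma 8** (One matrix for all horizons). *If $\delta>0$, there is a $d\times d$ matrix $\varrho\succeq0$ of trace one such that*

$$L_{\rm non}\ge\delta\operatorname{tr}\{\varrho(I-R^2)\},\qquad \mathcal D_k\ge\delta\operatorname{tr}\{\varrho(I-N_k^2)\}\quad\text{for all }k\ge1.\tag{12}$$

*In particular, $\mathcal D_k\ge(1-\|M^k\|^4)\delta$.*

*Proof.* Identify the degree-$n$ Hermite component of $\psi_i$ isometrically with a symmetric tensor $T_{i,n}$. Only $n\ge2$ occurs, and $\sum_{i,n}\|T_{i,n}\|_F^2=\delta$.

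We use Mehler's formula in the following form (Janson, 1997, Chapter 4). If $(V,X)$ is jointly Gaussian, $X\sim\mathcal N(0,I)$ and $N=\operatorname{Cov}\mathbb E[X\mid V]$, then

$$\mathbb E\|\mathbb E[\psi(X)\mid V]\|^2=\sum_{i,n}\langle T_{i,n},N^{\otimes n}T_{i,n}\rangle.$$

For $x_1,\dots,x_n\in[0,1]$ and $n\ge2$, we have $\prod_jx_j\le n^{-1}\sum_jx_j^n\le n^{-1}\sum_jx_j^2$. Apply this in an eigenbasis of $N$. For a symmetric tensor $T$, with $d\times d^{n-1}$ flattening $\widetilde T$, it gives

$$\langle T,N^{\otimes n}T\rangle\le\operatorname{tr}(N^2\widetilde T\widetilde T^\top).$$

Set $\varrho=\delta^{-1}\sum_{i,n}\widetilde T_{i,n}\widetilde T_{i,n}^\top$, which does not depend on $N$. Every prediction of $\psi(X)$ from $V$ then has error at least $\delta\operatorname{tr}\{\varrho(I-N^2)\}$. Take $(V,X)=((Z,U),Y)$ and $(V,X)=(Z_0,Z_k)$. □

### A.3 From one step to several

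Iterating the predictor would bound $\mathcal D_{k+1}$ through $\|A'\|^{2k}$. The next lemma uses each singular value only once. Define

$$\Pi_k=\prod_{j\le\min(k,d)}\max\{1,s_j(A')\}.$$

The proof solves a recursion forward or backward according to its growth rate, as in the theory of exponential dichotomies (Coppel, 1978).

**Lemma 9** (Error propagation). *For $0\le k\le d$, we have $\mathcal D_{k+1}\le C_d\,\Pi_k^2L_{\rm non}$, where $C_d$ depends only on $d$.*

*Proof.* Let $\mathsf P=\mathbb E[\,\cdot\mid Z_0,Z_1]-\mathbb E[\,\cdot\mid Z_0]$, an orthogonal projection, and put $x_j=\mathsf P\psi(Z_{j+1})$. Norms of random vectors in this proof are $L^2$ norms, over $\mathbb C$ when needed. Stationarity and the Markov property give $x_{-1}=0$ and, for $j\ge0$,

$$\|x_j\|^2=\mathcal D_{j+1}-\mathcal D_j\le\delta,\qquad\|x_j-A'x_{j-1}\|\le\sqrt{L_{\rm non}}.$$

Form the formal power series $x(\omega)=\sum_jx_j\omega^j$ and $y(\omega)=(I-\omega A')x(\omega)$. If $\alpha_1,\dots,\alpha_d$ are the eigenvalues of $A'$, then

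$$\prod_{i=1}^d(1-\alpha_i\omega)\,x(\omega)=\operatorname{adj}(I-\omega A')\,y(\omega).\tag{13}$$

Expand each cofactor multilinearly in its columns. Its coefficient of $\omega^i$ is a signed sum of at most $\binom{d-1}{i}$ minors of $A'$ of size $i$. Each minor is at most $\Pi_i$ in absolute value. The $j$th coefficient of (13) thus has norm at most $d2^{d-1}\Pi_j\sqrt{L_{\rm non}}$.

We divide out the scalar factors one at a time. Let $\pi_j>0$ have nonincreasing ratios $r_j=\pi_{j+1}/\pi_j\ge1$. Let $(h_j)$ be a bounded sequence with $h_{-1}=0$, and suppose that $q_j=h_j-\alpha h_{j-1}$ satisfies $\|q_j\|\le\varepsilon\pi_j$ for all $j\ge0$. We claim that $\|h_j\|\le2^{j+1}\varepsilon\pi_j$.

- If $|\alpha|\le2r_j$, use $h_j=\sum_{i=0}^j\alpha^iq_{j-i}$ and $\pi_{j-i}\le\pi_jr_j^{-i}$. The norm is at most $\varepsilon\pi_j\sum_{i\le j}2^i$.
- If $|\alpha|>2r_j\ge2$, boundedness gives $h_j=-\sum_{i\ge1}\alpha^{-i}q_{j+i}$. Since $\pi_{j+i}\le\pi_jr_j^i$, the norm is at most $\varepsilon\pi_j$.

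The weights $\Pi_j$ have the required ratios, and multiplying them by $2^{j+1}$ preserves this property. Every polynomial multiple of $x(\omega)$ has bounded coefficients. Applying the claim $d$ times gives

$$\|x_j\|\le d2^{d-1}2^{d(j+1)}\Pi_j\sqrt{L_{\rm non}}.$$

Sum the squares over $0\le j\le k$ and use $\mathcal D_0=0$. □

*Proof of Theorem 3.* Take $C\ge2$, so that (6) implies $2\tau\le1$. If $\gamma_{\rm aff}<\tau$, then by (10) some model has $\delta>0$ and $L_{\rm lin}+L_{\rm non}\le2\tau\delta$. Lemmas 8 and 9, followed by (11), give

$$1-\|M^{k+1}\|^4\le2C_d\tau\Pi_k^2\le C'\tau\prod_{j=1}^k(1+\tau/\mu_j).$$

Here $C'$ depends only on $d$ and the bound for $\|A\|$. This contradicts (6) when $C>C'$. □

## B A Chain of Hidden Features

Fix a unit vector $w$ and put

$$w_j=(M^\top)^jw,\qquad f_j(z)=\frac{(w_j^\top z)^2-\|w_j\|^2}{\sqrt2}.$$

Gaussian conditioning gives $\mathbb E[f_j(Y)\mid Z]=f_{j+1}(Z)$, and $\mathbb Ef_j(Z)^2=\|w_j\|^4\le1$. The innovation $\eta_j=f_j(Y)-f_{j+1}(Z)$ therefore has variance

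$$\sigma_j^2=\|w_j\|^4-\|w_{j+1}\|^4.$$

We place $f_0$ in a noisy coordinate. To predict it we hide $f_1$ at a small amplitude, to predict that we hide $f_2$ at a smaller one, and so on.

**Lemma 10** (Construction). *Let $k\ge1$, and let $v_0,\dots,v_k$ be orthonormal with $v_j^\top\Lambda v_j\le\nu_j$. Let $u$ be a unit vector orthogonal to $v_1,\dots,v_k$ with $v_0^\top u\ne0$. Choose $\epsilon_0,\dots,\epsilon_k>0$ with $\bar\epsilon=\sum_{j\ge1}\epsilon_j<1$. There is a model with a quadratic encoder such that*

$$\sqrt{\mathcal L}\le\frac{\sqrt{\mathcal L_0}+\mathcal R}{1-\bar\epsilon},\qquad \mathcal L_0=\operatorname{tr}Q-\frac{\epsilon_0^2}{1+\epsilon_0^2}\,(u^\top Qu-\sigma_0^2),\tag{14}$$

*where*

$$\mathcal R=\frac{\|A\|}{|v_0^\top u|}\sum_{j=0}^k\sqrt{\nu_j}+\sum_{j=1}^k\frac{\epsilon_{j-1}}{\epsilon_j}\sqrt{\nu_j}+\sum_{j=1}^{k-1}\epsilon_j\sigma_j+\epsilon_k.\tag{15}$$

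*For fixed $\epsilon_0$, its nonlinear variance tends to $\epsilon_0^2/(1+\epsilon_0^2)$ as $\bar\epsilon\to0$.*

*Proof.* Put $u_0=u$ and $u_j=v_j$ for $j\ge1$, so that $v_i^\top u_j=0$ for $i\ne j$. Define

$$\widetilde\phi(z)=z+\sum_{j=0}^k\epsilon_ju_jf_j(z),\qquad\zeta=Z-\mathbb E[Z\mid U].$$

The following readings are linear in $(\widetilde\phi(Z),U)$:

$$\widehat f_j=\frac{v_j^\top\{\widetilde\phi(Z)-\mathbb E[Z\mid U]\}}{\epsilon_j\,v_j^\top u_j}=f_j(Z)+\frac{v_j^\top\zeta}{\epsilon_j\,v_j^\top u_j}.$$

Predict $\widetilde\phi(Y)$ by

$$A\Big(\widetilde\phi(Z)-\sum_{j=0}^k\epsilon_ju_j\widehat f_j\Big)+BU+\sum_{j=0}^{k-1}\epsilon_ju_j\widehat f_{j+1}.$$

The residual equals $\Xi+\epsilon_0u\eta_0$ plus

$$A\sum_{j=0}^k\frac{u_jv_j^\top\zeta}{v_j^\top u_j}-\sum_{j=1}^k\frac{\epsilon_{j-1}}{\epsilon_j}u_{j-1}v_j^\top\zeta+\sum_{j=1}^{k-1}\epsilon_ju_j\eta_j+\epsilon_ku_kf_k(Y).$$

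This remainder has $L^2$ norm at most $\mathcal R$.

Let $\Gamma=\operatorname{Cov}\widetilde\phi(Z)$, and multiply both the encoder and its prediction by $\Gamma^{-1/2}$. The covariance of $Z+\epsilon_0uf_0(Z)$ is $\Gamma_0=I+\epsilon_0^2uu^\top\succeq I$. For every $x$, the triangle inequality gives

$$\sqrt{x^\top\Gamma x}\ge\sqrt{x^\top\Gamma_0x}-\bar\epsilon\|x\|\ge(1-\bar\epsilon)\sqrt{x^\top\Gamma_0x}.$$

Hence $\Gamma^{-1}\preceq(1-\bar\epsilon)^{-2}\Gamma_0^{-1}$. The variables $\Xi$ and $\eta_0$ are uncorrelated because odd Gaussian moments vanish, so

$$\mathbb E\|\Gamma_0^{-1/2}(\Xi+\epsilon_0u\eta_0)\|^2=\operatorname{tr}\{\Gamma_0^{-1}(Q+\epsilon_0^2\sigma_0^2uu^\top)\}=\mathcal L_0.$$

This proves (14). Finally, $W=\Gamma^{-1/2}$, so $\delta=d-\operatorname{tr}\Gamma^{-1}\to d-\operatorname{tr}\Gamma_0^{-1}=\epsilon_0^2/(1+\epsilon_0^2)$. □

*Proof of Theorem 2.* We have $L_{\rm non}\ge\mathcal D_1\ge(1-\|M\|^4)\delta$. Together with (10) and $\lambda_{\min}(R)=1-\|Q\|$, this gives the first inequality. The second follows from $MM^\top\preceq R$.

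If $\ell\ge2$, choose a plane in $\ker\Lambda$ and a unit vector $u$ not orthogonal to it. Let $v_0$ be the normalized projection of $u$ onto the plane, and complete it to an orthonormal basis $v_0,v_1$ of the plane. Then $v_1\perp u$. Choose $w$ with $\|M^\top w\|=\|M\|$.

Apply Lemma 10 with $k=1$ and $\nu_0=\nu_1=0$, so that $\mathcal R=\epsilon_1$. Letting $\epsilon_1\to0$ gives

$$\gamma_{\rm aff}\le1-\|M\|^4-u^\top Qu.$$

The permitted vectors $u$ are dense in the sphere, which proves (5).

Letting also $\epsilon_0\to\infty$ shows that $\inf\mathcal L\le\mathcal L_{\rm true}+\gamma_{\rm aff}$. Along a minimizing sequence, $\gamma_{\rm aff}\delta\le\gamma_{\rm aff}+o(1)$. If $\gamma_{\rm aff}<0$, this gives $\liminf\delta\ge1$. □

## C The Low-Noise Threshold

Constants in this appendix depend only on $(A,B,K,\Sigma_0,Q_0)$. The stationary covariance $P$ satisfies

$$0\preceq P-I=\sum_{j\ge0}M^j(B\Omega B^\top+\tau Q_0)(M^j)^\top\preceq C(\tau+\|\Omega\|)I.$$

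We may assume that $P\preceq2I$. Appendices A and B apply to the whitened system

$$\bar A=P^{-1/2}AP^{1/2},\quad\bar B=P^{-1/2}B,\quad\bar K=KP^{1/2},\quad\bar Q=\tau P^{-1/2}Q_0P^{-1/2},$$

whose closed loop is $\bar M=P^{-1/2}MP^{1/2}$. The matrices $\bar A,\bar B,\bar K,\bar M,\bar Q/\tau$ differ from $A,B,K,M,Q_0$ by $O(\tau+\|\Omega\|)$. Also $\|\bar Q\|\le b_1\tau$.

**Lemma 11** (Probes and conditional variances). *Let $S_1=\operatorname{range}(P_{S^\perp}K)$. For small $\tau$ and $\|\Omega\|$:*

*(a) If $\ell\ge1$, then $\mu_\ell\le C\|\Omega\|$.*

*(b) If $\ell<d$, then $\mu_{\ell+1}\ge c$.*

*(c) If $\Omega=\lambda P_{S_1}$, then $\mu_1\ge c\lambda$.*

*(d) $\dim\ker\Lambda\ge\ell-\operatorname{rank}\Omega$.*

*Proof.* For $v=P^{1/2}y$, equation (4) becomes

$$v^\top\Lambda v=\min_x\{\|P^{1/2}(y-K^\top x)\|^2+x^\top(\Sigma_0+\Omega)x\}.$$

For (a), take $y=K^\top x$ with $x\in S_1$. The map $K^\top$ is injective on the $\ell$-dimensional space $S_1$, and $v^\top\Lambda v\le\|\Omega\|\|x\|^2$.

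For (b), replacing $P$ by $I$ and $\Omega$ by zero lowers the right side. It leaves a fixed quadratic form in $y$ whose kernel $K^\top S^\perp$ has dimension $\ell$.

For (c), $\operatorname{range}K\subseteq S\oplus S_1$ gives $\Sigma_0+\Omega\succeq c\lambda KK^\top$. The minimum is then at least $\|y\|^2c\lambda/(1+c\lambda)$.

For (d), use $\ker\Lambda=\bar K^\top(S^\perp\cap\ker\Omega)$. □

### C.1 Recovery and spurious effects

*Proof of Theorem 4(i) and (iii).* Since there is no tie, we can fix $\varepsilon>0$ with $b_1+2\varepsilon<2a_{m+1}$. Put

$$J=I-M^{m+1}(M^{m+1})^\top=\sum_{j=0}^mM^jB\Sigma_0B^\top(M^j)^\top.$$

Its kernel is $\mathcal N_{m+1}$. Consider the compact set of matrices $\varrho\succeq0$ of trace one with $2\operatorname{tr}(\varrho Q_0)\le b_1+2\varepsilon$. None has its range in $\mathcal N_{m+1}$, since that would give $\operatorname{tr}(\varrho Q_0)\ge a_{m+1}$. Hence $\operatorname{tr}(\varrho J)\ge\kappa$ on this set, for some $\kappa>0$.

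Take any model with $\mathcal L<\mathcal L_{\rm true}+\varepsilon\tau\delta$. By (10), $\delta>0$ and

$$L_{\rm lin}+L_{\rm non}\le(b_1+\varepsilon)\tau\delta.\tag{16}$$

Let $\varrho$ be the matrix from Lemma 8. The first bound in (12) gives $\operatorname{tr}\{\varrho(2\bar Q-\bar Q^2)\}\le(b_1+\varepsilon)\tau$. For small $\tau+\|\Omega\|$, this places $\varrho$ in the compact set.

Since $I-N^2\succeq I-N$ for $0\preceq N\preceq I$, the second bound in (12) gives

$$\mathcal D_{m+1}\ge\delta\{\operatorname{tr}(\varrho J)-O(\tau+\|\Omega\|)\}\ge\kappa\delta/2.$$

Lemma 9 and (16) now imply

$$\Pi_m^2\ge c_1/\tau.\tag{17}$$

On the other hand, (11) gives $\Pi_m^2\le C_1\prod_{j\le m}\tau/\min(\mu_j,\tau)$. This contradicts (17) when (8) holds with $C>C_1/c_1$. In that case no such model exists and $\gamma_{\rm aff}\ge\varepsilon\tau$, proving (i).

For (iii), (17) gives $\|A'\|\ge(c_1/\tau)^{1/(2m)}$ once $\tau<c_1$. By (11), $\|H\|\ge\|A'\|-O(1)$. Moreover,

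$$L_{\rm lin}=\|H+D\bar K\|_F^2+\operatorname{tr}(D\Sigma D^\top)=O(\tau).$$

The first term forces $\|D\|\ge c_2\tau^{-1/(2m)}$ for small $\tau$. The second gives $\|DP_S\|=O(\sqrt\tau)$. Since $B'=D+W\bar B$ and $W\bar B$ is bounded, (iii) follows. □

### C.2 Failure below the threshold

*Proof of Theorem 4(ii).* We choose the data of Lemma 10, with $\epsilon_0=1$.

**Directions.** Let $\mathcal V$ be spanned by orthonormal eigenvectors of $\Lambda$ for $\mu_1,\dots,\mu_{k+1}$. Since $k+1\le\ell$, Lemma 11(a) gives $\mu_{k+1}\le C\|\Omega\|$.

In the first case of (9), let $u_\star$ be a unit top eigenvector of $Q_0$ and put $\beta=b_1-2a_k>0$. Choose a $k$-dimensional subspace of $\mathcal V\cap u_\star^\perp$. Let $v_1,\dots,v_k$ be an orthonormal eigenbasis for the compression of $\Lambda$ to it, in increasing order. Cauchy interlacing gives $v_j^\top\Lambda v_j\le\mu_{j+1}$.

In the second case, let $v_1,\dots,v_k$ be the eigenvectors for $\mu_1,\dots,\mu_k$ and put $\beta=b_{k+1}-2a_k>0$. The Courant–Fischer theorem supplies a unit vector $u_\star$ orthogonal to them with $u_\star^\top Q_0u_\star\ge b_{k+1}$.

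In both cases,

$$u_\star^\top Q_0u_\star\ge2a_k+\beta,\qquad\prod_{j=1}^kv_j^\top\Lambda v_j\le c\tau^{k+1}.$$

Complete $v_1,\dots,v_k$ to an orthonormal basis of $\mathcal V$ by a vector $v_0$ with $v_0^\top u_\star\ge0$. Let $u$ be the normalization of $u_\star+\theta v_0$. Here $\theta\in(0,1)$ depends only on $\beta$ and $b_1$, and is small enough that $u^\top Q_0u\ge2a_k+3\beta/4$. Then $u\perp v_1,\dots,v_k$ and $v_0^\top u\ge\theta/2$. For small $c$,

$$u^\top\bar Qu\ge(2a_k+\beta/2)\tau.$$

**Features.** Let the unit vector $y\in\mathcal N_k$ attain $a_k$. Put $y_j=(M^\top)^jy$ and $w=P^{1/2}y/\|P^{1/2}y\|$. In the whitened system, $w_j=P^{1/2}y_j/\|P^{1/2}y\|$. For $j<k$ we have $\Sigma_0B^\top y_j=0$, so

$$\sigma_j^2\le2w_j^\top(I-\bar M\bar M^\top)w_j\le2y_j^\top(B\Omega B^\top+\tau Q_0)y_j.$$

Since $\|\Omega\|\le c\tau$, this gives $\sigma_j^2=O(\tau)$ for $j<k$. For small $c$ it also gives $\sigma_0^2\le(2a_k+\beta/4)\tau$. Therefore

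$$\mathcal L_0\le\mathcal L_{\rm true}-\beta\tau/8.$$

**Amplitudes.** Let $0<\alpha<1/(2k)$. If $c$ is small enough in terms of $\alpha$, we can choose positive numbers $\nu_j\ge v_j^\top\Lambda v_j$ with

$$\nu_j\le\alpha^4\tau\quad(0\le j\le k),\qquad\nu_1\cdots\nu_k\le\alpha^{2k+2}\tau^{k+1}.$$

Set $\epsilon_j=\epsilon_{j-1}\sqrt{\nu_j/\tau}/\alpha$ for $1\le j\le k$. Then

$$\epsilon_j\le\alpha,\qquad\frac{\epsilon_{j-1}}{\epsilon_j}\sqrt{\nu_j}=\alpha\sqrt\tau,\qquad\epsilon_k\le\alpha\sqrt\tau.$$

Every term of (15) is $O(\alpha\sqrt\tau)$, with constants independent of $\alpha$. Since $\bar\epsilon\le k\alpha$ and $\mathcal L_0=O(\tau)$, equation (14) gives $\mathcal L\le\mathcal L_0+C_2\alpha\tau$. Fix $\alpha$ with $C_2\alpha\le\beta/16$, and then fix $c$. We obtain $\mathcal L\le\mathcal L_{\rm true}-\beta\tau/16$. □

### C.3 Energy and direction counts

*Proof of Corollary 5.* For the lower bound, let $k=\min(m,\ell-1)$. Lemma 11(a) gives $\mu_2\cdots\mu_{k+1}\le(C\operatorname{tr}\Omega)^k$. Theorem 4(ii) therefore applies whenever $\operatorname{tr}\Omega\le c'\tau^{1+1/k}$, for a small constant $c'$.

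For the upper bound, let $k=\min(m,\ell)$ and $\Omega=\lambda P_{S_1}$ with $\lambda=C'\tau^{1+1/k}$. For small $\tau$, parts (b) and (c) of Lemma 11 give

$$\prod_{j=1}^m\min(\mu_j,\tau)\ge(c\lambda)^k\tau^{m-k}=(cC')^k\tau^{m+1}.$$

Theorem 4(i) applies when $C'$ is large, and $\operatorname{tr}\Omega=\ell\lambda$.

Finally, let $\|\Omega\|\le c\tau$. By Lemma 11(d), $\operatorname{rank}\Omega\le\ell-2$ forces $\mu_2=0$, and $\operatorname{rank}\Omega\le\ell-1$ forces $\mu_1=0$. The two cases of Theorem 4(ii) with $k=1$ give the two direction counts. □
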